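# The echidna channel: privacy without coherence in asymptotically minimal dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum channel can carry private classical information while carrying almost no quantum information. The platypus channel showed that the two capacities already differ in very small dimensions. Here we determine, to leading order, how small a channel can be when the difference is large. For every integer $k\ge2$ we construct a channel with private and classical capacity $k$ and quantum capacity at most $1/k$. Its input, output and environment have $2k$, $k$ and $k$ qubits, each up to an overhead $O(\sqrt k\log k)$. All three leading terms are optimal. In comparison, the half-rocket channel uses about $6k$ qubits for both output and environment, and any such separation certified by partial transposition needs about $2k$. We extend the construction to all integer quantum, private and classical rates $0\le Q\le P\le C$ with $P-Q\ge2$. We also prove that the overhead cannot be constant for channels that, like ours, send $k$ perfectly private bits in a single use and have bounded quantum capacity.

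## 1 Introduction

The quantum, private and classical capacities of a channel satisfy $\mathcal Q\le\mathcal P\le\mathcal C$. The first inequality can be strict, because a *shield* system may protect a message from the environment without preserving its coherence [2]. Proving such a separation requires control of the coherent information on arbitrarily many channel uses, by an argument that does not also bound the private capacity. Few such arguments are known.

Leditzky, Leung, Siddhu, Smith and Smolin [1] compared the available examples by their input, output and environment dimensions $(d_a,d_b,d_c)$. Their platypus channel has dimensions $(3,3,2)$ and a gap of a fraction of a bit. Its generalization $\mathcal M_d$ has dimensions $(d,d,d-1)$ and a gap approaching one bit. At the other end of their comparison is the half-rocket channel [3], with $\mathcal P=\log d$, $\mathcal Q\le1$, and dimensions $(d^2,\,d^6-d^4,\,d^6-d^4)$. Its input dimension is essentially optimal. This leaves open how large a gap is possible for a given output or environment, and whether one channel can be extremal in all three dimensions.

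We answer both questions to leading order with a heavily shielded relative of the platypus, which we call the *echidna channel*. Its input consists of a message and a shield. The channel encrypts the shield with a key derived from the message and a public random seed. The receiver gets the message, and the environment gets the encrypted shield.

A maximally mixed shield hides the message perfectly. To transmit coherently, the sender would have to anticipate the encryption, which the seed prevents. Since the seed counts towards both $d_b$ and $d_c$, it must be much shorter than the message. The main work is to show that such a short seed suffices against inputs entangled over any number of uses.

### 1.1 Main results

For every integer $k\ge2$ and real $t\ge0$ we give an explicit channel $\mathcal K_{k,t}$ with

$$\mathcal P(\mathcal K_{k,t})=\mathcal C(\mathcal K_{k,t})=k,\qquad \mathcal Q(\mathcal K_{k,t})\le2^{-t}$$

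(Theorems 6 and 7). Its dimensions satisfy

$$\log d_a\le2k+r,\qquad \log d_b\le k+r,\qquad \log d_c\le k+r,\qquad r=O\big(\sqrt k\,(t+\log k)\big).\tag{1}$$

The table lists numbers of qubits to leading order, for $\mathcal P=k$ and $\mathcal Q\le1$.

| | input | output | environment |
|---|---|---|---|
| half-rocket channel [1, 3] | $2k$ | $6k$ | $6k$ |
| necessary if the transposition bound certifies $\mathcal Q\le1$ | $2k$ | $2k$ | $2k$ |
| **echidna channel**, $t=\log k$ | $\mathbf{2k}$ | $\mathbf k$ | $\mathbf k$ |
| necessary for every channel | $2k$ | $k$ | $k$ |

In particular, the supremum of $\mathcal P-\mathcal Q$ over channels with $d_b\le d$, or $d_c\le d$, or both, is $(1-o(1))\log d$.

Theorem 9 treats integer target rates $0\le Q\le P\le C$ with $k=P-Q\ge2$. The three systems require
$$\max\{C,\,2P-Q\},\qquad C,\qquad C-Q$$
qubits. One channel meets all three requirements up to $O(\sqrt k\log k)$, with $\mathcal P=P$, $\mathcal C=C$, and $\mathcal Q$ within $1/k$ of $Q$.

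Theorem 10 limits further improvement. If one use of a channel sends $k$ perfectly private bits and $\mathcal Q=O(1)$, then its output and environment each have at least $k+\frac12\log k-O(1)$ qubits.

### 1.2 Structure of the paper

Section 2 collects the tools, and Section 3 defines the channel. Section 4 reduces its coherent information to an entropy minimization and proves the central Rényi inequality. Sections 5 and 6 treat the capacities. Section 7 gives the dimension bounds, and Section 8 compares the results with earlier work.

## 2 Preliminaries

### 2.1 Channels and capacities

All systems are finite-dimensional, logarithms have base two, and constants in $O(\cdot)$ are universal. We write $[\psi]=|\psi\rangle\langle\psi|$, $\pi_Y$ for the maximally mixed state on $Y$, and $S$ for the von Neumann entropy. Identity factors are often omitted.

An isometry $V:\mathcal H_a\to\mathcal H_b\otimes\mathcal H_c$ defines a channel $\mathcal B$ to $b$ and its complement $\mathcal B^c$ to $c$. The coherent information is
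$$\Delta(\mathcal B,\rho)=S(\mathcal B(\rho))-S(\mathcal B^c(\rho)).$$
The capacities $\mathcal Q$, $\mathcal P$ and $\mathcal C$ are the regularized maxima of $\Delta$, of $I(\mathsf x;b)-I(\mathsf x;c)$, and of $I(\mathsf x;b)$, where $\mathsf x$ labels an input ensemble. For the last quantity, ensembles of pure states suffice [5].

We say that one use of $\mathcal B$ *sends $k$ perfectly private bits* if there are $2^k$ input states whose images under $\mathcal B$ have mutually orthogonal supports and whose images under $\mathcal B^c$ coincide.

### 2.2 Pauli operators and extractors

Let $W_z$, $z\in\{0,1\}^{2\ell}$, be the Pauli operators on an $\ell$-qubit system $Y$. Then $W_z^\dagger W_{z'}$ equals $W_{z+z'}$ up to a phase, and

$$4^{-\ell}\sum_zW_z\,\rho_{YR}\,W_z^\dagger=\pi_Y\otimes\rho_R.\tag{2}$$

We use Trevisan's extractor [6], which is secure against quantum side information.

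**Proposition 1** (De, Portmann, Vidick and Renner [8]). *For positive integers $k,\ell$ and $0<\epsilon<1/2$, there are an explicit function $\mathrm{Ext}:\{0,1\}^k\times\{0,1\}^s\to\{0,1\}^{2\ell}$ and a number $h\ge0$, with*
$$s=O\big(\log^2(k\ell/\epsilon)\big),\qquad h=4\ell+O\big(\log(\ell/\epsilon)\big),$$
*such that the following holds. If operators $\tau_x\ge0$, $x\in\{0,1\}^k$, have total trace one and satisfy $\tau_x\le2^{-h}\sigma$ for a common state $\sigma$, then for uniform $g\in\{0,1\}^s$,*

$$\mathbb E_g\,\frac12\sum_z\Big\|\sum_{x:\,\mathrm{Ext}(x,g)=z}\tau_x-4^{-\ell}\sum_x\tau_x\Big\|_1\le\epsilon.\tag{3}$$

This is Theorem 4.6 of [8], applied to the one-bit extractor obtained there from list-decodable codes and to the weak designs of [7] with overlap parameter $2$.

### 2.3 Two trace inequalities

Throughout, $0<\eta<1$ and $\alpha=1+\eta$. The function $y\mapsto y^\eta$ is operator monotone and operator concave. We write $M_+$ for the positive part of a Hermitian operator $M$. The next two inequalities are elementary, and we claim no novelty for them.

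**Lemma 2.** *For $M,N\ge0$,*

$$\operatorname{Tr}M(M+N)^\eta\le\operatorname{Tr}M^\alpha+\operatorname{Tr}MN^\eta,\tag{4}$$

$$\operatorname{Tr}(M-N)_+N^\eta\le\operatorname{Tr}M^\alpha.\tag{5}$$

*Proof.* The function $y^\eta$ is an integral of the functions $\varphi_u(y)=y/(y+u)$, $u>0$, against a positive measure. So it suffices to prove (4) with $\varphi_u$ in place of $y^\eta$. With $L=N+uI$,
$$\operatorname{Tr}M\varphi_u(M+N)=\operatorname{Tr}M(M+L)^{-1}M+\operatorname{Tr}\big[M(M+L)^{-1}L\;\varphi_u(N)\big].$$
The first term is at most $\operatorname{Tr}M\varphi_u(M)$, since $L\ge uI$. The second is at most $\operatorname{Tr}M\varphi_u(N)$, since
$$M(M+L)^{-1}L=M-M(M+L)^{-1}M\le M.$$

For (5), take an orthonormal eigenbasis $\{|i\rangle\}$ of $M-N$. Jensen's inequality, used twice, gives
$$\operatorname{Tr}(M-N)_+N^\eta\le\sum_{i:\,M_{ii}>N_{ii}}(M_{ii}-N_{ii})(N_{ii})^\eta\le\sum_i(M_{ii})^\alpha\le\operatorname{Tr}M^\alpha.\qquad\square$$

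## 3 Definition of the channel

Fix $k\ge2$ and $t\ge0$, and set

$$\eta=k^{-1/2},\qquad \ell=\lceil\sqrt k\log k\rceil,\qquad m=\lceil k/\ell\rceil,\qquad \epsilon=\frac{4^{-\eta\ell}}{4m}.$$

Take $\mathrm{Ext}$, $s$ and $h$ from Proposition 1, and put

$$A=\frac4\epsilon\,2^{\eta(2\ell+h+1)},\qquad \ell_0=\Big\lceil\log k+\sqrt k\,\big(t+\log(8\sqrt k\,mA)\big)\Big\rceil.\tag{6}$$

The input consists of a $k$-qubit message $X$ and a shield $Y=Y_0Y_1\cdots Y_m$. The block $Y_0$ has $\ell_0$ qubits, and each other block has $\ell$ qubits. The seed is $g=(g_0,\dots,g_m)$, where $g_0$ has $2\ell_0$ bits and each other $g_j$ has $s$ bits. Its total length is $f=2\ell_0+ms$.

Identify the additive group $\{0,1\}^{2\ell_0}$ with the field of $4^{\ell_0}$ elements. Split $x\in\{0,1\}^k$ into at most $k$ field elements $x_1,x_2,\dots$, padding with zeros, and let $\mathrm{Hash}(x,g_0)=\sum_{i\ge1}x_ig_0^i$. A nonconstant polynomial of degree at most $k$ has at most $k$ roots. Hence, for $x\ne x'$ and every $z$,

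$$\Pr_{g_0}\big[\mathrm{Hash}(x,g_0)+\mathrm{Hash}(x',g_0)=z\big]\le k\,4^{-\ell_0}.\tag{7}$$

The shield is encrypted by the unitary
$$U_{x,g}=W_{\mathrm{Hash}(x,g_0)}\otimes W_{\mathrm{Ext}(x,g_1)}\otimes\cdots\otimes W_{\mathrm{Ext}(x,g_m)}.$$
The **echidna channel** $\mathcal K=\mathcal K_{k,t}$ is generated by the isometry

$$V\,|x\rangle|\psi\rangle=2^{-f/2}\sum_g\big(|g\rangle|x\rangle\big)_b\otimes\big(|g\rangle\,U_{x,g}|\psi\rangle\big)_c.\tag{8}$$

To verify (1), note that $2^{\eta\ell}\le2k$ and $m\le k$, so $1/\epsilon\le16k^3$. It follows that $s=O(\log^2k)$, $\eta h=O(\log k)$, and $A=k^{O(1)}$. Therefore
$$ms=O(\sqrt k\log k),\qquad \ell_0=O\big(\sqrt k\,(t+\log k)\big).$$
The shield has at most $k+\ell+\ell_0$ qubits, so (1) holds with $r=f+\ell+\ell_0$.

## 4 Channel coherent information

### 4.1 Reduction to an entropy minimization

Let $\rho$ be any input to $n$ uses of $\mathcal K$. Write $\mathbf x$ and $\mathbf g$ for strings of $n$ messages and seeds, and $U_{\mathbf x,\mathbf g}$ for the corresponding tensor product. Define
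$$\rho_{\mathbf x}=\langle\mathbf x|\rho|\mathbf x\rangle,\qquad p(\mathbf x)=\operatorname{Tr}\rho_{\mathbf x},\qquad \kappa_{\mathbf g}=\sum_{\mathbf x}U_{\mathbf x,\mathbf g}\,\rho_{\mathbf x}\,U_{\mathbf x,\mathbf g}^\dagger.$$
The environment holds $2^{-nf}\sum_{\mathbf g}[\mathbf g]\otimes\kappa_{\mathbf g}$. The receiver's state has diagonal entries $2^{-nf}p(\mathbf x)$, so its entropy is at most $nf+H(p)$, where $H$ is the Shannon entropy. Thus

$$\Delta(\mathcal K^{\otimes n},\rho)\le H(p)-\mathbb E_{\mathbf g}S(\kappa_{\mathbf g}).\tag{9}$$

We must show that no choice of shield states makes the average entropy of $\kappa_{\mathbf g}$ much smaller than $H(p)$.

The idea is that each use offers two alternatives. If the environment can determine the message, the message contributes to its entropy. If it cannot, the extracted keys are nearly uniform, and the shield contributes maximal entropy. A Rényi moment expresses these alternatives as a sum of terms, which can be iterated over channel uses.

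A *family* on $YR$ is a collection of operators $\rho_x\ge0$, $x\in\{0,1\}^k$, with no normalization imposed. The side system $R$ is arbitrary, and we write $\rho_R=\sum_x\operatorname{Tr}_Y\rho_x$. In the next two lemmas, $Y$ denotes a single block.

### 4.2 The hash block

**Lemma 3.** *Let $Y$ have $\ell_0$ qubits, let $(\rho_x)$ be a family on $YR$, and let $\kappa_g=\sum_xW_{\mathrm{Hash}(x,g)}\,\rho_x\,W_{\mathrm{Hash}(x,g)}^\dagger$. Then*
$$\mathbb E_g\operatorname{Tr}\kappa_g^\alpha\le\sum_x\operatorname{Tr}\rho_x^\alpha+\mu\operatorname{Tr}\rho_R^\alpha,\qquad \mu=(k\,2^{-\ell_0})^\eta.$$

*Proof.* We follow the concavity method that Hayashi used for universal hashing [9]. Put $\kappa_{x,g}=W_{\mathrm{Hash}(x,g)}^\dagger\,\kappa_g\,W_{\mathrm{Hash}(x,g)}$, so that $\operatorname{Tr}\kappa_g^\alpha=\sum_x\operatorname{Tr}\rho_x\kappa_{x,g}^\eta$. By (7) and (2),
$$\mathbb E_g\kappa_{x,g}\le\rho_x+k\,\pi_Y\otimes\rho_R.$$
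Operator concavity and monotonicity give
$$\mathbb E_g\operatorname{Tr}\kappa_g^\alpha\le\sum_x\operatorname{Tr}\rho_x\big(\rho_x+k\,\pi_Y\otimes\rho_R\big)^\eta.$$
Apply (4) to each term and sum over $x$. $\square$

### 4.3 An extractor block

**Lemma 4.** *Let $Y$ have $\ell$ qubits, let $(\rho_x)$ be a family on $YR$, and let $\kappa_g=\sum_xW_{\mathrm{Ext}(x,g)}\,\rho_x\,W_{\mathrm{Ext}(x,g)}^\dagger$. Then*
$$\mathbb E_g\operatorname{Tr}\kappa_g^\alpha\le A\sum_x\operatorname{Tr}\rho_x^\alpha+\theta\operatorname{Tr}\rho_R^\alpha,\qquad \theta=2^{-\eta\ell}\Big(1+\frac1m\Big).$$

*Proof.* Convexity gives $\operatorname{Tr}\kappa_g^\alpha\le2^{\eta k}\sum_x\operatorname{Tr}\rho_x^\alpha$, which proves the claim if $h+1\ge k$. So assume $h+1<k$ and $\rho_R\neq0$, and restrict $R$ to the support of $\rho_R$.

For any family $\tau$, define
$$\Lambda_g(\tau)=\sum_xW_{\mathrm{Ext}(x,g)}\,\tau_x\,W_{\mathrm{Ext}(x,g)}^\dagger-\pi_Y\otimes\tau_R.$$
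This operator is traceless and linear in $\tau$. Let $Z=\operatorname{Tr}\rho_R^\alpha$, and introduce the tilted family
$$\omega_x=Z^{-1}\rho_R^{\eta/2}\,\rho_x\,\rho_R^{\eta/2}.$$
Its marginal $\omega_R=\rho_R^\alpha/Z$ is a state. The proof has three steps.

*Step 1: reduction to a trace distance.* The tangent-line inequality for the convex function $\operatorname{Tr}(\cdot)^\alpha$ at $\kappa_g$ gives
$$\operatorname{Tr}\kappa_g^\alpha\le\operatorname{Tr}(\pi_Y\otimes\rho_R)^\alpha+\alpha\operatorname{Tr}\kappa_g^\eta\Lambda_g(\rho).$$
The $R$-marginal of $\kappa_g$ is $\rho_R$. Keeping only the term $z=0$ in (2) shows that $\kappa_g\le2^\ell I_Y\otimes\rho_R$. By operator monotonicity,
$$\kappa_g^\eta=2^{\eta\ell}\rho_R^{\eta/2}\,T_g\,\rho_R^{\eta/2}\qquad\text{for some }0\le T_g\le I.$$
The tilt acts only on $R$, so it commutes with the encryption. Hence $\operatorname{Tr}\kappa_g^\eta\Lambda_g(\rho)=2^{\eta\ell}Z\operatorname{Tr}T_g\Lambda_g(\omega)$. Since $\Lambda_g(\omega)$ is traceless and $\alpha\le2$,

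$$\operatorname{Tr}\kappa_g^\alpha\le2^{-\eta\ell}Z+2^{\eta\ell}Z\,\|\Lambda_g(\omega)\|_1.\tag{10}$$

*Step 2: smoothing the tilted family.* Put
$$\lambda=2^{-(h+1+\ell)},\qquad \Sigma=2^{-h-1}\pi_Y\otimes\omega_R,\qquad D_x=Z^{-1}\rho_R^{\eta/2}\,(\rho_x-\lambda I_Y\otimes\rho_R)_+\,\rho_R^{\eta/2}.$$
Then $\omega_x\le\Sigma+D_x$. Inequality (5), with $M=\rho_x$ and $N=\lambda I_Y\otimes\rho_R$, gives

$$\delta:=\sum_x\operatorname{Tr}D_x\le Z^{-1}\lambda^{-\eta}\sum_x\operatorname{Tr}\rho_x^\alpha.\tag{11}$$

Following Datta and Renner [10], let $F_x=\Sigma^{1/2}(\Sigma+D_x)^{-1/2}$ and $\tau_x=F_x\omega_xF_x^\dagger$. Then $F_x$ is a contraction and $\tau_x\le\Sigma$. Moreover, $0\le(I-F_x)^\dagger(I-F_x)\le2I-F_x-F_x^\dagger$, so
$$\begin{aligned}\|(I-F_x)\omega_x^{1/2}\|_2^2&\le\operatorname{Tr}(2I-F_x-F_x^\dagger)(\Sigma+D_x)\\&=2\operatorname{Tr}(\Sigma+D_x)-2\operatorname{Tr}\Sigma^{1/2}(\Sigma+D_x)^{1/2}\le2\operatorname{Tr}D_x.\end{aligned}$$
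Write $\omega_x-\tau_x=(I-F_x)\omega_x+F_x\omega_x(I-F_x)^\dagger$. The Hölder and Cauchy–Schwarz inequalities yield

$$\sum_x\|\omega_x-\tau_x\|_1\le2\sum_x\sqrt{2\operatorname{Tr}D_x\,\operatorname{Tr}\omega_x}\le2\sqrt{2\delta}\le\epsilon+\frac{2\delta}\epsilon.\tag{12}$$

*Step 3: extraction.* The family $\tau$ has total trace $w\le1$. Add one orthogonal direction $|\bot\rangle$. The operators $\tau_x\oplus(1-w)2^{-k}[\bot]$ have total trace one. Since $h+1<k$, each is at most
$$2^{-h}\cdot\tfrac12\big((\pi_Y\otimes\omega_R)\oplus[\bot]\big).$$
Proposition 1 applies to them, and discarding the extra block shows that (3) holds for $\tau$.

Conjugate the $z$-th operator in (3) by $W_z$ and sum over $z$. By (2), the result is $\Lambda_g(\tau)$, so $\mathbb E_g\|\Lambda_g(\tau)\|_1\le2\epsilon$. Together with (12),
$$\mathbb E_g\|\Lambda_g(\omega)\|_1\le2\epsilon+2\sum_x\|\omega_x-\tau_x\|_1\le4\epsilon+\frac{4\delta}\epsilon.$$
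Substituting this and (11) into (10), we obtain
$$\mathbb E_g\operatorname{Tr}\kappa_g^\alpha\le\big(2^{-\eta\ell}+4\epsilon\,2^{\eta\ell}\big)Z+\frac4\epsilon\,2^{\eta\ell}\lambda^{-\eta}\sum_x\operatorname{Tr}\rho_x^\alpha.$$
The two coefficients are $\theta$ and $A$. $\square$

### 4.4 Many channel uses

From now on $Y$ is again the whole shield. Define
$$\gamma=\mu A\sum_{j=1}^m\theta^{j-1}+\mu\,\theta^m2^{\eta k}.$$
We have $\theta^j\le e$ for $j\le m$, and $\theta^m2^{\eta k}\le e$ because $m\ell\ge k$. By (6), $\mu\le\eta\,2^{-t}/(8mA)$. Since $mA\ge1$,

$$\gamma\le2e\,\mu mA\le\frac e4\,\eta\,2^{-t}\le(\ln2)\,\eta\,2^{-t}.\tag{13}$$

**Proposition 5.** *For every $n\ge0$, every system $R$, and all operators $\rho_{\mathbf x}\ge0$ on $Y^nR$,*

$$\mathbb E_{\mathbf g}\operatorname{Tr}\Big(\sum_{\mathbf x}U_{\mathbf x,\mathbf g}\,\rho_{\mathbf x}\,U_{\mathbf x,\mathbf g}^\dagger\Big)^\alpha\le(1+\gamma)^n\sum_{\mathbf x}(\operatorname{Tr}\rho_{\mathbf x})^\alpha.\tag{14}$$

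*Proof.* We first combine the blocks of one use. Let $(\rho_x)$ be a family on $YR$, and let $\kappa_g=\sum_xU_{x,g}\rho_xU_{x,g}^\dagger$. A superscript $(j)$ denotes the marginal on $Y_j\cdots Y_mR$. Put
$$u_j=\mathbb E_g\operatorname{Tr}\big(\kappa_g^{(j)}\big)^\alpha,\qquad v_j=\sum_x\operatorname{Tr}\big(\rho_x^{(j)}\big)^\alpha,\qquad u_{m+1}=\operatorname{Tr}\rho_R^\alpha.$$

Fix $g_{j+1},\dots,g_m$, and encrypt the corresponding blocks of $\rho_x^{(j)}$. This leaves $v_j$ unchanged. It gives a family on $Y_j$, independent of $g_j$, whose marginal on the side system $Y_{j+1}\cdots Y_mR$ is $\kappa_g^{(j+1)}$. Lemmas 3 and 4, averaged over the fixed seeds, therefore give
$$u_0\le v_0+\mu u_1,\qquad u_j\le Av_j+\theta u_{j+1}\quad(1\le j\le m).$$
Consequently,

$$\mathbb E_g\operatorname{Tr}\kappa_g^\alpha\le v_0+\mu A\sum_{j=1}^m\theta^{j-1}v_j+\mu\,\theta^m\operatorname{Tr}\rho_R^\alpha.\tag{15}$$

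We now prove (14) by induction on $n$, for all $R$ at once. For $n=0$ it reads $\operatorname{Tr}\rho^\alpha\le(\operatorname{Tr}\rho)^\alpha$.

For $n\ge1$, write $\mathbf x=(\mathbf x',x)$ and $\mathbf g=(\mathbf g',g)$, and let $B=(1+\gamma)^{n-1}\sum_{\mathbf x}(\operatorname{Tr}\rho_{\mathbf x})^\alpha$. Fix $\mathbf g'$. Apply (15) to the last use, with side system $Y^{n-1}R$ and family
$$\tilde\rho_x=\sum_{\mathbf x'}U_{\mathbf x',\mathbf g'}\,\rho_{\mathbf x'x}\,U_{\mathbf x',\mathbf g'}^\dagger.$$
It remains to average each term over $\mathbf g'$.

For a term $v_j$, fix $x$ and regard the retained blocks of the last use as part of the side system. The induction hypothesis, summed over $x$, gives $\mathbb E_{\mathbf g'}v_j\le B$.

For the final term, apply the induction hypothesis to the operators $\sum_x\operatorname{Tr}_Y\rho_{\mathbf x'x}$, where the last shield is traced out. The average of that trace is at most
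$$(1+\gamma)^{n-1}\sum_{\mathbf x'}\Big(\sum_x\operatorname{Tr}\rho_{\mathbf x'x}\Big)^\alpha\le2^{\eta k}B,$$
by convexity. The total is at most $(1+\gamma)B$, by the definition of $\gamma$. $\square$

## 5 Quantum capacity bound

**Theorem 6.** *For every integer $k\ge2$ and real $t\ge0$, we have $\mathcal Q(\mathcal K_{k,t})\le2^{-t}$.*

*Proof.* We pass from Rényi to von Neumann entropy by taking many copies, as in [3]. Use the notation of Section 4.1, and take $N$ copies of the $n$-use input with independent seeds.

Group the sequences $(\mathbf x_1,\dots,\mathbf x_N)$ of nonzero probability into type classes $\mathsf T$. This gives a mixture of states
$$\kappa_{\mathbf g_1}\otimes\cdots\otimes\kappa_{\mathbf g_N}=\sum_{\mathsf T}\Pr(\mathsf T)\,\kappa^{\mathsf T}.$$
Each $\kappa^{\mathsf T}$ has the form in (14) for $nN$ uses, with traces $1/|\mathsf T|$ on $\mathsf T$ and zero elsewhere.

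The von Neumann entropy is at least the Rényi entropy of order $\alpha$. By Jensen's inequality, Proposition 5 and (13),
$$\mathbb E\,S(\kappa^{\mathsf T})\ge-\frac1\eta\log\mathbb E\operatorname{Tr}(\kappa^{\mathsf T})^\alpha\ge\log|\mathsf T|-nN\,\frac{\log(1+\gamma)}\eta\ge\log|\mathsf T|-nN2^{-t}.$$
Sequences of the same type are equally likely, and there are at most $(N+1)^{2^{nk}}$ types. Hence
$$\sum_{\mathsf T}\Pr(\mathsf T)\log|\mathsf T|\ge NH(p)-2^{nk}\log(N+1).$$
Additivity and concavity of the entropy now give
$$N\,\mathbb E_{\mathbf g}S(\kappa_{\mathbf g})\ge NH(p)-2^{nk}\log(N+1)-nN2^{-t}.$$
Divide by $N$ and let $N\to\infty$ with $n$ fixed. By (9), $\Delta(\mathcal K^{\otimes n},\rho)\le n2^{-t}$ for every $n$ and $\rho$. $\square$

## 6 Private and classical capacities

**Theorem 7.** *One use of $\mathcal K_{k,t}$ sends $k$ perfectly private bits, and $\mathcal P(\mathcal K_{k,t})=\mathcal C(\mathcal K_{k,t})=k$. At any higher rate, the probability of correct decoding decays exponentially.*

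*Proof.* On input $[x]\otimes\pi_Y$, the receiver obtains $x$ and a uniform seed, while the environment is maximally mixed. Thus $k\le\mathcal P\le\mathcal C$.

Every output of $n$ uses has the form $2^{-nf}\sum_{\mathbf g}[\mathbf g]\otimes\beta_{\mathbf g}$, where the $\beta_{\mathbf g}$ are states on $X^n$. It is therefore dominated by $2^{-nf}I$, an operator of trace $2^{nk}$. Summing over the outcomes of a decoding measurement shows that $M$ equiprobable messages are decoded correctly with probability at most $2^{nk}/M$. $\square$

## 7 Dimension bounds

### 7.1 Three prescribed capacities

The following necessary conditions are known or elementary.

**Proposition 8.** *Every channel satisfies*
$$\log d_a\ge\max\{\mathcal C,\,2\mathcal P-\mathcal Q\},\qquad \log d_b\ge\mathcal C,\qquad \log d_c\ge\mathcal C-\mathcal Q.$$

*Proof.* The Holevo bound gives $\mathcal C\le\log d_a$ and $\mathcal C\le\log d_b$. Leung, Li, Smith and Smolin [3] prove that

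$$2\mathcal P(\mathcal B)\le\max_{\rho_a}\big[S(\rho_a)+S(\rho_b)-S(\rho_c)\big],\tag{16}$$

where $\rho_b=\mathcal B(\rho_a)$ and $\rho_c=\mathcal B^c(\rho_a)$. The right-hand side is at most $\log d_a+\mathcal Q$.

Finally, a pure-state ensemble on $n$ uses with average $\bar\rho$ satisfies
$$I(\mathsf x;b)=\Delta(\mathcal B^{\otimes n},\bar\rho)+I(\mathsf x;c)\le n\mathcal Q+n\log d_c.$$
See [11] for related bounds. $\square$

To leading order, these conditions are also sufficient.

**Theorem 9.** *Let $0\le Q\le P\le C$ be integers with $k=P-Q\ge2$. There is a channel with $Q\le\mathcal Q\le Q+1/k$, $\mathcal P=P$ and $\mathcal C=C$, such that*
$$\log d_a\le\max\{C,\,2P-Q\}+r',\qquad \log d_b\le C+r',\qquad \log d_c\le C-Q+r',$$
*where $r'=O(\sqrt k\log k)$.*

*Proof.* Start from $\mathcal K=\mathcal K_{k,\log k}$. Add $J=2^{C-Q}-2^k$ orthogonal directions to each of its three spaces, and extend the isometry by $|j\rangle_a\mapsto|j\rangle_b|j\rangle_c$. Then tensor the channel with the identity on $Q$ qubits. By (1),
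$$d_a\le2^Q(2^{2k+r}+J),\qquad d_b\le2^Q(2^{k+r}+J),\qquad d_c\le2^{k+r}+J.$$
This gives the dimension bounds with $r'=r+1$.

One use can send $Q$ qubits, or $Q+k=P$ perfectly private bits, or one of $2^Q(2^k+J)=2^C$ classical messages without error. It remains to prove the upper bounds on the capacities.

For $n$ uses, the receiver and the environment both hold a classical string $\mathbf z\in\{0,\dots,J\}^n$, where $0$ indicates the $\mathcal K$ branch. The coherent information is the average of its values conditioned on $\mathbf z$. By subadditivity, the noiseless qubits add at most $nQ$ to each value. Theorem 6 thus gives $\mathcal Q\le Q+1/k$.

For the private capacity,
$$I(\mathsf x;b)-I(\mathsf x;c)\le I(\mathsf x;b)-I(\mathsf x;\mathbf z)=I(\mathsf x;b\,|\,\mathbf z)\le n(k+Q).$$
The last step holds because, given $\mathbf z$, the seeds are independent of $\mathsf x$ and the rest of the output has at most $n(k+Q)$ qubits.

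Finally, every output is dominated by the $n$-th tensor power of $(2^{-f}I\oplus I_J)\otimes I_{2^Q}$. This operator has trace $2^C$, so the argument of Theorem 7 gives $\mathcal C\le C$. $\square$

### 7.2 Lower bound on the overhead

If the receiver has little room beyond the message, the sender can steer the environment towards one common vector for all messages. This produces coherent information.

**Theorem 10.** *If one use of a channel sends $k\ge1$ perfectly private bits, then*
$$\min\{\log d_b,\ \log d_c+\mathcal Q\}\ge k+\frac12\log\frac k{\mathcal Q+2}.$$

*Proof.* Let the channel be $\mathcal B$, with isometry $V$. Let $\rho_x$ be the code states and $\sigma$ their common environment state. Write $\mathbb E_x$ for the uniform average, and put $\bar S=\mathbb E_xS(\mathcal B(\rho_x))$.

The average output has entropy $k+\bar S$. This is at most $\log d_b$, and also at most $\log d_c+\mathcal Q$. It therefore suffices to prove

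$$\mathcal Q\ge k\,4^{-\bar S}-2.\tag{17}$$

Let $\lambda_x$ be the largest eigenvalue of $\mathcal B(\rho_x)$, with unit eigenvector $|v_x\rangle$. Let $\Pi_x$ project onto the support of $\rho_x$, and define $K_x=(\langle v_x|\otimes I_c)V\Pi_x$. Then $K_x\rho_xK_x^\dagger\le\sigma$ and $\operatorname{Tr}\rho_xK_x^\dagger K_x=\lambda_x$. Hence
$$\operatorname{Tr}\sigma K_xK_x^\dagger\ge\operatorname{Tr}\rho_x(K_x^\dagger K_x)^2\ge\lambda_x^2\ge4^{-S(\mathcal B(\rho_x))}.$$
Averaging over $x$ and using convexity, we find a unit vector $|w\rangle\in\mathcal H_c$ with $\mathbb E_x\|K_x^\dagger w\|^2\ge4^{-\bar S}$.

Choose a unit vector $|\phi_x\rangle$ in the support of $\rho_x$, parallel to $K_x^\dagger|w\rangle$ whenever that vector is nonzero. Put $\sigma_x=\mathcal B^c([\phi_x])$. Since $\sigma_x\ge K_x[\phi_x]K_x^\dagger$,
$$\nu:=\mathbb E_x\langle w|\sigma_x|w\rangle\ge4^{-\bar S}.$$
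The outputs $\mathcal B([\phi_x])$ still have orthogonal supports, and their entropies are $S(\sigma_x)$. Thus
$$\mathcal Q\ge\Delta(\mathcal B,\mathbb E_x[\phi_x])=k+\mathbb E_xS(\sigma_x)-S(\mathbb E_x\sigma_x).$$
The right-hand side is the conditional entropy of $x$ given the environment.

Pinch the environment with the projectors $[w]$ and $I-[w]$. This map is an equal mixture of two unitaries, so it raises any entropy by between zero and one. It therefore raises the conditional entropy by at most one.

After pinching, the conditional entropy is an average over the two blocks. Both contributions are nonnegative because $x$ is classical. The block $[w]$ has probability $\nu$, and within it each $x$ has probability at most $2^{-k}/\nu$. We conclude that
$$\mathcal Q\ge\nu(k+\log\nu)-1\ge\nu k-2,$$
which proves (17). $\square$

### 7.3 The limit of partial transposition

Let $\mathcal Q_2$ denote the quantum capacity assisted by two-way classical communication.

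**Proposition 11.** *Every channel satisfies $\log d_b\ge2\mathcal P-\mathcal Q_2$ and $\log d_c\ge2\mathcal P-2\mathcal Q_2$.*

*Proof.* The hashing inequality [12], applied in each direction, shows that $S(\rho_b)-S(\rho_c)$ and $S(\rho_a)-S(\rho_c)$ are at most $\mathcal Q_2$. The bracket in (16) is therefore at most $S(\rho_b)+\mathcal Q_2$, and also at most $S(\rho_c)+2\mathcal Q_2$. $\square$

The transposition bound and the tighter bound $\log\Gamma$ used in [1] both bound $\mathcal Q_2$ from above [13]. Together with Proposition 8, this gives the second row of the table in Section 1.1.

## 8 Discussion of capacities of the echidna channel

For $t=\log k$, the results above give
$$\mathcal Q\le\frac1k,\qquad \mathcal P=\mathcal C=k\sim\tfrac12\log d_a\sim\log d_b\sim\log d_c\qquad(k\to\infty).$$
They relate to earlier work as follows.

- **The half-rocket channel** [3] is the closest predecessor. The design of a message-controlled unitary on a discarded shield, with a public seed, comes from there. So do the reduction (9) and the passage from Rényi to von Neumann entropy. The estimate in [3] is the analogue of (14) with $\alpha=2$ and $\gamma=1$.

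- **A second-moment estimate cannot give a short seed.** Fix one seed $g^*$ and take $\rho_x=2^{-k}U_{x,g^*}^\dagger[0]U_{x,g^*}$. Then $\kappa_{g^*}$ is pure. For any choice of the unitaries in (8), an inequality of the form (14) therefore forces $f\ge\eta k-\log(1+\gamma)$. With $\alpha=2$ and bounded $\gamma$, this means $\log d_b\ge2k-O(1)$. The new ingredients are Lemma 4, which works at orders close to one, and its iteration in Proposition 5.

- **The platypus channels** [1] also have a perfect one-use private code and equal private and classical capacities. The minimization in (9) plays the role of their spin alignment problem, and Proposition 5 bounds it without any conjecture. Proposition 11 shows that the bounds used for the platypus could not reach our dimensions. The same restriction applies to all channels with positive partial transpose, including those derived from [2].

- **Fixed small dimensions** have been studied recently. The low-noise qubit depolarizing channel has $\mathcal Q<\mathcal P$ [4]. Four-dimensional examples without positive partial transpose appear in [14, 15]. Our results concern the growth of the gap with dimension. We know of no earlier family with bounded $\mathcal Q$ and unbounded $\mathcal P$ for which $\mathcal P/\log d_b$ or $\mathcal P/\log d_c$ was shown to have a limit above $1/2$.

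- **Randomness extraction** supplies several ideas. Repeated extraction with fresh seeds goes back to Wigderson and Zuckerman [16], and a final hashing stage is used in [7]. Distributed compression with short seeds [17] is a classical analogue of the entropy preservation in Section 5. Rényi orders close to one are used for privacy amplification and decoupling in [9, 18].

## 9 Concluding remarks

Almost the entire output of a channel can carry perfectly private information while its quantum capacity is arbitrarily small. The environment need only be about as large as the output. More generally, the elementary inequalities of Proposition 8 are, to leading order, the only constraints on the dimensions needed for three prescribed capacities.

Two questions remain open. For channels that send $k$ perfectly private bits in one use and have $\mathcal Q\le1$, the least overhead in output and environment lies between $\frac12\log k-O(1)$ and $O(\sqrt k\log k)$ qubits. We have not determined its order. We also do not know whether the same leading dimensions can be attained with quantum capacity exactly zero. By Proposition 11, such channels would have two-way capacity nearly equal to $\log d_b$.
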